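# Ordering of divergences for Gaussian variational inference with a sparse precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian target and a mean-field Gaussian approximation, the Fisher and score-based divergences give smaller variances than the Kullback–Leibler divergence, which itself underestimates them. In hierarchical models these divergences are used with a sparse precision matrix instead. We ask which sparsity graphs preserve the ordering, and answer the question for every graph. First, the Fisher divergence can *overestimate* a marginal variance. On a connected graph the worst-case factor is exactly the square root of the Lovász number. It equals $\sqrt n$ for a random effects graph with $n$ groups, where no fixed weight matrix does better. Second, the Kullback–Leibler and score-based divergences never overestimate a marginal variance, and the entropies remain ordered on every graph. Third, score-based variances lie below Kullback–Leibler variances for all targets exactly when the graph is that of a two-tier random effects model. Fisher variances do so exactly when it is a disjoint union of cliques. On all other graphs the respective ratios are unbounded. Finally, we find sharp bounds for the variances of linear combinations.

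## 1. Introduction

Variational inference (VI) replaces a posterior by the closest member of a tractable family. When the family omits some of the posterior dependence, the reported uncertainty depends on how closeness is measured. It is therefore useful to know in advance the direction in which each divergence errs.

This is well understood when the target is Gaussian and the approximation is a mean-field Gaussian. The Kullback–Leibler divergence (KLD) underestimates every marginal variance (Turner and Sahani, 2011; Margossian and Saul, 2023). Margossian, Pillaud-Vivien and Saul (2025) ordered several divergences by their variances, and placed the score-based divergence (SD) of Cai et al. (2024) below the KLD. Chen, Nott and Tan (2025, Theorem 1) did the same for the Fisher divergence (FD) and its diagonally weighted versions.

For hierarchical models, Chen, Nott and Tan use these divergences with the sparse precision matrices of Tan and Nott (2018), which their ordering theorem does not cover. One might expect the ordering to persist, since a sparse family lies between the mean-field family and the full family, where all divergences agree. We determine when it does.

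### 1.1 Weighted Fisher divergence on a graph

Let $G$ be a graph on $\{1,\dots,d\}$, and let $\mathcal S_G$ be the space of symmetric matrices that vanish at all pairs of distinct non-adjacent vertices. The approximation is $q=\mathrm N(\mu,\Sigma)$, with $\Sigma$ in
$$\mathcal C_G=\{\Sigma\succ0:\ \Omega=\Sigma^{-1}\in\mathcal S_G\}.$$
The mean-field family corresponds to the graph with no edges. The target is $p=\mathrm N(\nu,C)$, and its precision $\Lambda=C^{-1}$ is arbitrary.

We write $X\equiv Y$ when two symmetric matrices agree on the diagonal and on the edges of $G$. For a vertex set $A$, the induced subgraph is $G_A$, and $\Lambda_{AA}^{-1}$ means $(\Lambda_{AA})^{-1}$.

For a weight $M\succ0$, the weighted Fisher divergence is $S_M=\mathrm E_q\|\nabla\log(q/p)\|_M^2$. The FD has $M=I$ and the SD has $M=\Sigma$. All our divergences are minimized at $\mu=\nu$. There they reduce to the following expressions (see Chen, Nott and Tan, 2025, Lemma 1):
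$$
\begin{aligned}
2\,\mathrm{KL}(\Sigma;\Lambda)&=\operatorname{tr}(\Lambda\Sigma)-\log|\Lambda\Sigma|-d,\\
S(\Sigma;\Lambda)&=\|\Lambda^{1/2}\Sigma\Lambda^{1/2}-I\|_F^2,\\
S_M(\Sigma;\Lambda)&=\operatorname{tr}(M\Omega)+\operatorname{tr}(\Lambda M\Lambda\Sigma)-2\operatorname{tr}(M\Lambda).
\end{aligned}
$$
Denote minimizers over $\mathcal C_G$ by $\Sigma^{\rm KL}$, $\Sigma^{\rm S}$ and $\Sigma^M$, and put $\Sigma^{\rm F}=\Sigma^I$. Differentiating with respect to $\Omega\in\mathcal S_G$ gives, respectively,
$$
\Sigma\Lambda\Sigma\equiv\Sigma,\qquad
\Sigma(\Lambda\Sigma)^2\equiv\Sigma\Lambda\Sigma,\qquad
\Sigma\Lambda M\Lambda\Sigma\equiv M. \tag{1}
$$
With an infinite batch, the batch approximated SD of Chen, Nott and Tan is $S_M$ with $M$ equal to the current covariance. Its fixed points $\Sigma^{\rm B}\in\mathcal C_G$ therefore solve
$$\Sigma(\Lambda\Sigma)^2\equiv\Sigma. \tag{2}$$

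The KLD has compact sublevel sets and so has a minimizer. The SD may have none, because variances can collapse to zero. Statements about $\Sigma^{\rm S}$ concern targets for which the minimum is attained. We do not assume uniqueness: our bounds and counterexamples hold for every choice of minimizers. Suprema are over all $\Lambda\succ0$.

The KLD problem has the same form as maximum likelihood estimation of a covariance matrix with prescribed zeros, and the first equation in (1) is familiar there (Anderson, 1973; Chaudhuri, Drton and Richardson, 2007). Structured VI under the KLD has been analyzed for partially factorized families by Goplerud, Papaspiliopoulos and Zanella (2025) and for star graphs by Sheng et al. (2025). We know of no earlier ordering of divergences on a general graph, nor of a connection between VI and the Lovász number.

We give four results. Section 2 finds the exact amount by which a weighted Fisher divergence can inflate a variance. Section 3 establishes the inequalities that hold on every graph. Section 4 characterizes the graphs on which the marginal variances remain ordered, and Section 5 treats linear combinations. Section 6 applies these results to random effects and state space models, and Section 7 concludes. The longer proofs are in the supplement.

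## 2. Variance inflation under the weighted Fisher divergence

We begin by describing all targets that lead to a given approximation. For a symmetric matrix $X$, write $\tilde X=M^{-1/2}XM^{-1/2}$.

**Lemma 1.** *For every $G$ and $M\succ0$, the minimizer $\Sigma^M$ exists and is unique. A matrix $\Sigma\in\mathcal C_G$ equals $\Sigma^M$ if and only if*
$$\tilde C=(\tilde\Sigma\,\tilde W^{-1}\tilde\Sigma)^{1/2}\quad\text{for some } W\succ0\text{ with }W\equiv M. \tag{3}$$

*Proof.* The objective is strictly convex in $\Omega$. It diverges when an eigenvalue of $\Omega$ tends to zero or infinity. It thus has a unique minimizer, characterized by the last equation in (1). Setting $W=\Sigma\Lambda M\Lambda\Sigma$ and solving for $C$ gives (3). ∎

Any pair $(\Sigma,W)$ as in the lemma defines a target through (3). The worst case is therefore governed by
$$\vartheta_M(G)=\max\{\lambda_{\max}(M^{-1}W):\ W\succeq0,\ W\equiv M\}.$$

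If $M$ is diagonal, rescaling the coordinates reduces it to $I$. This changes neither $\mathcal C_G$ nor any variance ratio. For $M=I$, the matrix $W$ ranges over correlation matrices that vanish on the edges of $G$. Substituting $X_{ij}=u_iW_{ij}u_j$, with $u$ a unit vector, gives
$$\vartheta_I(G)=\max\{\mathbf 1^\top X\mathbf 1:\ X\succeq0,\ \operatorname{tr}X=1,\ X_{ij}=0\text{ for all edges }ij\}.$$
This is the *Lovász number* $\vartheta(G)$ (Lovász, 1979). It lies between the independence number $\alpha(G)$ and the least number of cliques covering the vertices. The quantity $\vartheta_M$ is a variant of its extension to matrix subspaces by Duan, Severini and Winter (2013).

**Theorem 1.** *Fix $M\succ0$.*

*(i) Every target satisfies $\Sigma^M\preceq\sqrt{\vartheta_M(G)}\,C$. If $G$ is connected, then*
$$\sup_\Lambda\ \min_i\frac{\Sigma^M_{ii}}{C_{ii}}=\sqrt{\vartheta_M(G)}\ \ge\ \sqrt{\alpha(G)}.$$

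*(ii) Let $M$ be diagonal, and let $K$ be the connected component of $G$ containing $i$. Then $\Sigma^M_{KK}\preceq\sqrt{\vartheta(G_K)}\,\Lambda_{KK}^{-1}$, and*
$$\sup_\Lambda\frac{\Sigma^M_{ii}}{C_{ii}}=\sqrt{\vartheta(G_K)}.$$

*Proof.* (i) In (3) we have $\tilde W\preceq\vartheta_M(G)I$, so $\tilde\Sigma^2\preceq\vartheta_M(G)\tilde C^2$. The matrix square root is order preserving, which gives the upper bound.

For sharpness, take $W\succ0$ with $W\equiv M$, and a vector $v$ with no zero entry. Let $L$ be the Laplacian of $G$, and define
$$\Sigma_t^{-1}=t\operatorname{diag}(v)^{-1}L\operatorname{diag}(v)^{-1}+I/\|v\|^2.$$
Then $\Sigma_t\in\mathcal C_G$. Since $G$ is connected, the kernel of the first term is spanned by $v$, and $\Sigma_t\to vv^\top$ as $t\to\infty$. Let $C_t$ be the target that (3) assigns to $(\Sigma_t,W)$. By continuity of the square root,
$$C_t\to\left(\frac{v^\top W^{-1}v}{v^\top M^{-1}v}\right)^{1/2}vv^\top .$$
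All $d$ variance ratios thus converge to $(v^\top M^{-1}v/v^\top W^{-1}v)^{1/2}$. The supremum over $v$ is $\lambda_{\max}(M^{-1}W)^{1/2}$. A singular $W$ can be approached by mixing it with $M$, so the supremum over $W$ is $\sqrt{\vartheta_M(G)}$.

It remains to compare $\vartheta_M$ with $\alpha$. Let $A$ be an independent set, and let $N=\{(M^{-1})_{AA}\}^{-1}$ be the corresponding Schur complement of $M$. Choose $x_i=\pm\sqrt{N_{ii}}$ for $i\in A$. Writing $[\,\cdot\,]$ for extension by zeros to a $d\times d$ matrix, put
$$W=M-[N]+[xx^\top].$$
Then $W\equiv M$ and $W\succeq[xx^\top]$, so $\vartheta_M(G)\ge x^\top N^{-1}x$. Averaging over the signs gives $\sum_{i\in A}N_{ii}(N^{-1})_{ii}\ge|A|$.

(ii) Take $M=I$. Every member of $\mathcal C_G$ is block diagonal over the components of $G$. By (1), $\Sigma_{KK}(\Lambda^2)_{KK}\Sigma_{KK}$ is a correlation matrix vanishing on the edges of $G_K$. Hence
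$$(\Lambda_{KK})^2\preceq(\Lambda^2)_{KK}\preceq\vartheta(G_K)(\Sigma_{KK})^{-2}.$$
Taking square roots and inverses gives the first claim. The upper bound on the ratio follows because $\Lambda_{KK}^{-1}\preceq C_{KK}$. For sharpness, apply (i) to $G_K$ and make the remaining coordinates independent standard normals. ∎

When $G$ has no edges, part (ii) reads $\Sigma^M_{ii}\le1/\Lambda_{ii}$, which is the bound of Chen, Nott and Tan. On any connected graph that is not complete, the FD can instead overestimate all marginal variances at once. For the cycle of length five, for example, the sharp factor is $5^{1/4}$.

Decomposable graphs, which are those admitting a Cholesky factor without fill-in, satisfy $\vartheta(G)=\alpha(G)$. On a connected decomposable graph, part (i) shows that no fixed weight has a better worst case than $M=I$.

A weight that depends on the target can remove the error. Let $\bar C\in\mathcal C_G$ be the covariance selection of $C$, defined by $\bar C\equiv C$ (Dempster, 1972). For $M=C(C+\bar C)^{-1}C$, we have
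$$\bar C\Lambda M\Lambda\bar C-M=\bar C-C\equiv0.$$
Thus $\Sigma^M=\bar C$, and every marginal variance is exact.

## 3. Ordering of divergences on every graph

The SD takes its weight from the approximation, and this is enough to rule out inflation of the marginal variances. The mean-field ordering also survives on every graph for determinants, and hence for entropies.

**Theorem 2.** *Let $G$ be any graph.*

*(i) If $\Sigma$ is $\Sigma^{\rm KL}$, $\Sigma^{\rm S}$ or $\Sigma^{\rm B}$, then $\Sigma_{KK}\preceq C_{KK}$ for every clique $K$. In particular, $\Sigma_{ii}\le C_{ii}$ for all $i$.*

*(ii) Both $|\Sigma^{\rm S}|$ and $|\Sigma^{\rm B}|$ are at most $|\Sigma^{\rm KL}|$, which is at most $|C|$.*

*(iii) The inequality $|\Sigma^M|\le|\Sigma^{\rm KL}|$ holds for every target if and only if $M^{-1}\in\mathcal S_G$.*

*Proof.* Let $B=\Sigma^{1/2}\Lambda\Sigma^{1/2}$. The equations for $\Sigma^{\rm KL}$, $\Sigma^{\rm S}$ and $\Sigma^{\rm B}$ take the form
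$$\Sigma^{1/2}f(B)\Sigma^{1/2}\equiv0,\qquad f(b)=b-1,\quad b^2-b,\quad (b^2-1)/2, \tag{4}$$
respectively. In each case $f(b)\ge b-1\ge1-1/b$ for $b>0$. Therefore
$$\Sigma-C\preceq\Sigma^{1/2}f(B)\Sigma^{1/2}.$$
The right side vanishes on $K\times K$, proving (i).

Multiplying (4) by $\Omega\in\mathcal S_G$ and taking traces gives $\operatorname{tr}f(B)=0$. Hence $\operatorname{tr}(\Lambda\Sigma)\le d$, with equality for the KLD. For any $\Sigma\in\mathcal C_G$, optimality of $\Sigma^{\rm KL}$ now gives
$$\log|\Sigma|-\log|\Sigma^{\rm KL}|\le\operatorname{tr}(\Lambda\Sigma)-d. \tag{5}$$
This proves the first claim in (ii). The second follows from $\mathrm{KL}\ge0$.

If $M^{-1}\in\mathcal S_G$, multiply the last equation in (1) by $M^{-1}$ and take traces. The result is $\|M^{1/2}\Lambda\Sigma^M M^{-1/2}\|_F^2=d$. Cauchy–Schwarz gives $\operatorname{tr}(\Lambda\Sigma^M)\le d$, and (5) applies.

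If $M^{-1}\notin\mathcal S_G$, there is $Y\equiv0$ with $\operatorname{tr}(M^{-1}Y)>0$. For small $t>0$, the matrix $W=M+tY$ is positive definite and $|W|>|M|$. Any target built from $W$ in (3) has $|\Sigma^M|^2/|C|^2=|W|/|M|>1$. Thus $|\Sigma^M|>|C|\ge|\Sigma^{\rm KL}|$. ∎

For the mean-field family, part (iii) supplies a converse to the theorem of Chen, Nott and Tan. Diagonal weights are the only fixed weights for which their variance ordering holds for all targets.

## 4. Ordering of marginal variances

Call $G$ *two-tier* if its vertices split into global and local vertices as follows. Each global vertex is adjacent to every other vertex, and the local vertices form disjoint cliques with no edges between them. There may be no global vertices. These are the graphs of the block arrow matrices used for random effects models.

**Theorem 3.** *Let $M$ be diagonal.*

*(i) If $G$ is a disjoint union of cliques, then $\Sigma^M\preceq\Sigma^{\rm KL}$ for every target. For every other graph,*
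$$\sup_\Lambda\max_i\ \Sigma^M_{ii}/\Sigma^{\rm KL}_{ii}=\infty.$$

*(ii) If $G$ is two-tier, then $\Sigma^{\rm S}\preceq\Sigma^{\rm KL}$ for every target. For every other graph,*
$$\sup_\Lambda\max_i\ \Sigma^{\rm S}_{ii}/\Sigma^{\rm KL}_{ii}=\infty.$$

The proof uses a conditioning inequality. For the KLD it is the usual chain rule.

**Lemma 2.** *Let $D$ be $\mathrm{KL}$ or $S$. For every $\Sigma\succ0$ and vertex set $A$,*
$$D(\Sigma;\Lambda)\ge D(\Omega_{AA}^{-1};\Lambda_{AA}),$$
*with equality if and only if $\Sigma-[\Omega_{AA}^{-1}]=C-[\Lambda_{AA}^{-1}]$.*

*Proof.* The matrix $\Omega_{AA}^{-1}$ is the covariance of $\theta_A$ given $\theta_{A^c}$ under $q$. The matrix $\Sigma-[\Omega_{AA}^{-1}]$ is the covariance of $\mathrm E_q(\theta\mid\theta_{A^c})$. The equality condition thus says that $q$ and $p$ have the same marginal for $\theta_{A^c}$ and the same regression of $\theta_A$ on it. The chain rule proves the claim for the KLD.

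For the SD, write
$$\Lambda^{1/2}\Sigma\Lambda^{1/2}=B_0+B_1,\qquad B_0=\Lambda^{1/2}[\Omega_{AA}^{-1}]\Lambda^{1/2}.$$
The nonzero eigenvalues of $B_0$ are those of $\Lambda_{AA}\Omega_{AA}^{-1}$. The matrix $B_1\succeq0$ has exactly $g=d-|A|$ nonzero eigenvalues, say $b_1,\dots,b_g$. Expanding the square gives
$$S(\Sigma;\Lambda)=S(\Omega_{AA}^{-1};\Lambda_{AA})+2\operatorname{tr}(B_0B_1)+\sum_{j=1}^g(b_j-1)^2.$$
The last two terms are nonnegative. Both vanish exactly when $B_1$ is the orthogonal projection onto $\ker B_0$. That projection is $I-\Lambda^{1/2}[\Lambda_{AA}^{-1}]\Lambda^{1/2}$. ∎

Suppose that every vertex outside $A$ is global, or that $\Lambda=\Lambda_{AA}\oplus I$. In both situations, replacing the conditional covariance of $\theta_A$ under $p$ by any member of $\mathcal C_{G_A}$ produces a member of $\mathcal C_G$. By Lemma 2, the minimizers of the KLD or SD are then exactly
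$$\Sigma=C+[\Sigma_A-\Lambda_{AA}^{-1}], \tag{6}$$
where $\Sigma_A$ is a minimizer for the graph $G_A$ and the precision $\Lambda_{AA}$.

*Proof of Theorem 3.* On a disjoint union of cliques $K$, the KLD separates and $\Sigma^{\rm KL}_{KK}=\Lambda_{KK}^{-1}$. A clique has Lovász number one, so Theorem 1(ii) gives $\Sigma^M\preceq\Sigma^{\rm KL}$.

On the same graph, the SD is strictly convex in the block diagonal matrix $\Sigma$. Its minimizer is characterized by
$$(\Lambda\Sigma\Lambda)_{KK}=\Lambda_{KK}\quad\text{for all blocks }K. \tag{7}$$
As in the scalar argument of Margossian, Pillaud-Vivien and Saul (2025), we drop the contributions of the other blocks. This gives $\Lambda_{KK}\Sigma_{KK}\Lambda_{KK}\preceq\Lambda_{KK}$, and hence $\Sigma^{\rm S}\preceq\Sigma^{\rm KL}$. Equation (6), with $A$ the local vertices, extends the inequality to every two-tier graph.

A counterexample on an induced subgraph extends to $G$ by adding independent standard normal coordinates. This follows from (6) for the KLD and SD, and from Lemma 1 for $S_M$.

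A graph that is not a disjoint union of cliques contains an induced path $1$–$2$–$3$. Section S1.1 proves (i) on this path.

If $G$ is not two-tier, delete all vertices that are adjacent to every other vertex. What remains contains an induced path $1$–$2$–$3$, and vertex $2$ has a non-neighbor $4$. According to the number of neighbors of $4$ in $\{1,3\}$, these vertices induce a cycle, a path, or a shorter path and an isolated vertex. Sections S1.2 and S1.3 prove (ii) on these three graphs. ∎

## 5. Variances of linear combinations

Theorem 2 controls linear combinations supported on a clique. Other combinations can have their variance overestimated even by the KLD. Define
$$\rho(\Sigma)=\max_{u\ne0}\frac{u^\top\Sigma u}{u^\top Cu}=\lambda_{\max}(\Lambda\Sigma).$$
On every graph, $\sup_\Lambda\rho(\Sigma^{\rm F})=\sqrt{\vartheta(G)}$. The upper bound is Theorem 1(i), and taking $\Sigma=I$ in (3) shows that it is sharp. For the other divergences, a different graph parameter appears.

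**Theorem 4.** *Let $G$ be decomposable with $k$ maximal cliques. Then*
$$\sup_\Lambda\rho(\Sigma^{\rm KL})=k,\qquad \rho(\Sigma^{\rm B})\le\sqrt k,\qquad \rho(\Sigma^{\rm S})\le\frac{1+\sqrt k}{2}.$$
*The last two bounds are sharp among solutions of the corresponding equations (4).*

The proof is in Section S2.

## 6. Applications

The sparse families of Chen, Nott and Tan have local blocks $b_1,\dots,b_n$ and a nonempty set of global variables. Blocks $b_i$ and $b_j$ are adjacent when $|i-j|\le\ell$. For $n>\ell$, this graph is connected and decomposable, with
$$\vartheta(G)=\left\lceil\frac n{\ell+1}\right\rceil,\qquad k=n-\ell.$$
Table 1 collects the consequences.

| Ratio | Mean-field | Random effects ($\ell=0$, $n\ge2$) | State space ($\ell=1$, $n\ge4$) |
|---|---|---|---|
| $\Sigma^{\rm KL}_{ii}/C_{ii}$ and $\Sigma^{\rm S}_{ii}/C_{ii}$ | $1$ | $1$ | $1$ |
| $\Sigma^{\rm F}_{ii}/C_{ii}$ | $1$ | $\sqrt n$ | $\sqrt{\lceil n/2\rceil}$ |
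| $\Sigma^{\rm F}_{ii}/\Sigma^{\rm KL}_{ii}$ | $1$ | $\infty$ | $\infty$ |
| $\Sigma^{\rm S}_{ii}/\Sigma^{\rm KL}_{ii}$ | $1$ | $1$ | $\infty$ |
| $\rho(\Sigma^{\rm KL})$ | $d$ | $n$ | $n-1$ |
| $\rho(\Sigma^{\rm F})$ | $\sqrt d$ | $\sqrt n$ | $\sqrt{\lceil n/2\rceil}$ |

*Table 1. Suprema over Gaussian targets and coordinates.*

### 6.1 Random effects model

Inflation of order $\sqrt n$ occurs in a simple model. Let
$$y_i\mid b_i\sim\mathrm N(b_i,1),\qquad b_i\mid\theta_0\sim\mathrm N(\theta_0,1),\qquad\theta_0\sim\mathrm N(0,1).$$
Impose a soft sum-to-zero constraint on the deviations $b_i-\theta_0$ by multiplying the prior by $\exp\{-\tau(\bar b-\theta_0)^2/2\}$. Let $G$ be the star centered at $\theta_0$.

By (6), the KLD and SD recover the posterior variance of $\theta_0$ exactly. The SD minimum exists because (7) has a positive exchangeable solution. In contrast,
$$\lim_{\tau\to\infty}\frac{\Sigma^{\rm F}_{00}}{C_{00}}=\sqrt{\frac{n+1}{2}}. \tag{8}$$
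With $500$ groups, the FD overstates this variance almost sixteenfold.

To prove (8), note that $\Sigma^{\rm F}$ is exchangeable in the $b_i$, by uniqueness. All the matrices in (3) then split into a scalar on the contrasts and a $2\times2$ block for $(\theta_0,\sqrt n\,\bar b)$. The block of $C$ tends to $vv^\top/(n+1)$, where $v=(1,\sqrt n)^\top$. Since $\Sigma^{\rm F}\preceq\sqrt n\,C$, every limit point of the block of $\Sigma^{\rm F}$ has the form $\gamma vv^\top/(n+1)$.

On the contrasts, $\Sigma^{\rm F}$ equals $s=\operatorname{Var}_q(b_i\mid\theta_0)$, and $s\le n\operatorname{Var}_q(\bar b-\theta_0)\to0$. There $\Lambda=2$, so $W=4s^2\to0$. As $W\equiv I$, the remaining block of $W$ tends to $\operatorname{diag}(1,n)$. Squaring (3) and passing to the limit gives $n+1=2\gamma^2$, which is (8).

### 6.2 State space model

For $\ell\ge1$ and $n\ge\ell+3$, the graph is not two-tier. Indeed, $b_1,b_2,b_{\ell+2}$ form an induced path whose center is not adjacent to $b_{\ell+3}$. The SD approximation still has no more entropy than the KLD approximation. For a particular state, however, it can report a variance that is larger by an arbitrary factor. By Theorem 2(i), the SD variance is then the more accurate of the two.

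## 7. Conclusion

The mean-field ordering consists of several statements with different ranges of validity. Underestimation of marginal variances by the KLD and SD holds on every graph, as does the ordering of entropies. The variance ordering between the SD and KLD holds precisely on two-tier graphs. The ordering between the FD and KLD requires a disjoint union of cliques, and the Lovász number measures how far the FD can exceed the true variance.

These results concern Gaussian targets whose dependence is not fully represented by the graph. They do not describe errors caused by non-Gaussianity, and we have not compared collapsed limits of the SD. The extremal targets are nearly singular, so bounds in terms of a condition number would be useful. We also leave open the sharp constants in Theorem 4 for non-decomposable graphs, and whether $\vartheta_M(G)\ge\vartheta(G)$ for every weight and graph.

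# Supplementary Material

## S1. Counterexamples for Theorem 3

### S1.1 The FD on a path with three vertices

Let $G$ be the path $1$–$2$–$3$, and rescale so that $M=I$. Equation (6) with $A=\{1,3\}$ gives
$$\Sigma^{\rm KL}_{11}=C_{12}^2/C_{22}+1/\Lambda_{11}. \tag{S1}$$

Put $v=(1,1,1)^\top$, $m=(1,0,-1)^\top$ and $w=(1,0,1)^\top$. For $0<s<1$, define
$$v_s=v-\tfrac25sm,\qquad\Sigma_s=v_sv_s^\top+s\operatorname{diag}(w).$$
Under $\Sigma_s$, coordinates $1$ and $3$ are independent given coordinate $2$, so $\Sigma_s\in\mathcal C_G$. Let $W_s\equiv I$ have $(1,3)$ entry $1-s^2/150$. Then
$$W_s^{-1}=e_2e_2^\top+\frac{ww^\top}{4-s^2/75}+\frac{75\,mm^\top}{s^2},\qquad \Sigma_sm=s\left(m-\tfrac45v_s\right).$$

By Lemma 1, $\Sigma_s$ is the FD approximation to $C_s=(\Sigma_sW_s^{-1}\Sigma_s)^{1/2}$. As $s\to0$,
$$C_s^2\to2vv^\top+75\left(m-\tfrac45v\right)\left(m-\tfrac45v\right)^\top=10\,C_0^2,
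\qquad C_0=\begin{pmatrix}1/2&0&-1/2\\0&1&2\\-1/2&2&9/2\end{pmatrix}\succeq0.$$
Hence $C_s\to\sqrt{10}\,C_0$, and the first term in (S1) tends to zero. So does the second, because $1/\Lambda_{11}\le\operatorname{Var}_p(\theta_1-2\theta_2+\theta_3)$ and $(1,-2,1)^\top\in\ker C_0$. Thus $\Sigma^{\rm KL}_{11}\to0$, while $\Sigma^{\rm F}_{11}\to1$. ∎

### S1.2 The SD on a path or cycle with four vertices

Let $G$ have edges $12$, $23$, $34$ and possibly $14$. Let $G^+$ have every edge except $13$. It is two-tier, with global vertices $2$ and $4$.

For $\delta,\eta\in(0,1)$, put
$$r_1=\theta_1-\theta_2/2,\qquad r_3=\theta_3+\theta_2/2+\theta_4,\qquad 2\gamma=1+\delta+\frac1{1+\delta},$$
and define a centered target by
$$\theta^\top\Lambda\theta=(r_1-r_3)^2+\delta(r_1^2+r_3^2)+\gamma(\theta_2-\theta_4)^2+\eta(\theta_2^2+\theta_4^2).$$

*The SD solution.* For the local pair $\{1,3\}$, equation (7) gives the precision $2\gamma I$. By (6), the unique SD minimizer on $G^+$ has
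$$\theta^\top\Omega\theta=2\gamma(r_1^2+r_3^2)+\gamma(\theta_2-\theta_4)^2+\eta(\theta_2^2+\theta_4^2).$$
The coefficients of $\theta_1\theta_3$, $\theta_1\theta_4$ and $\theta_2\theta_4$ all vanish. This is therefore also the unique minimizer on $G$, and
$$\Sigma^{\rm S}_{11}\ge\tfrac14\operatorname{Var}_p(\theta_2)\ge\frac1{8\eta}. \tag{S2}$$

*The KLD solution.* Fix $\eta$. A centered Gaussian $q$ with covariance in $\mathcal C_{G^+}$ can be written as
$$x=(\theta_2,\theta_4)^\top\sim\mathrm N(0,\Gamma),\qquad
\theta_1=\beta^\top x+\sqrt{s_1}\,\xi_1,\qquad
\theta_3=\beta'^\top x+\sqrt{s_3}\,\xi_3,$$
with independent standard normal errors. Up to an additive constant, twice the KLD is $J+\delta P_\delta$, where
$$
\begin{aligned}
J&=s_1+s_3-\log(s_1s_3)+\|\beta-\beta'-\mathbf 1\|_\Gamma^2+\operatorname{tr}(Q\Gamma)-\log|\Gamma|,\\
P_\delta&=\mathrm E_q(r_1^2+r_3^2)+\frac{\delta}{2(1+\delta)}\mathrm E_q(\theta_2-\theta_4)^2,
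\qquad Q=\begin{pmatrix}1+\eta&-1\\-1&1+\eta\end{pmatrix}.
\end{aligned}
$$
The function $J$ is minimized exactly when $s_1=s_3=1$, $\Gamma=Q^{-1}$ and $\beta'=\beta-\mathbf 1$. Write $\beta=(a+c,a-c)^\top$. At these points,
$$\Omega_{24}=2(a^2-a-c^2),\qquad
P_0=2+\frac{4(a-1/4)^2}{\eta}+\frac{4(c-1/4)^2}{2+\eta}. \tag{S3}$$
The point $q^\circ$ with $a=c=0$ has $\Omega_{24}=\Omega_{14}=0$, so it is admissible for $G$.

Let $q_\delta$ be any KLD minimizer on $G$, and let $\delta\to0$. Comparison with $q^\circ$ shows that $J(q_\delta)\to\min J$ and $P_0(q_\delta)\le P_\delta(q^\circ)$. The first fact forces $s_1$, $s_3$, $\Gamma$ and $\beta-\beta'$ to converge to the values above. The second keeps $\beta$ bounded.

Every limit point therefore minimizes $J$, has $\Omega_{24}=0$, and satisfies $P_0\le P_0(q^\circ)$. From (S3),
$$c^2=a^2-a,\qquad a^2-a/2\le\eta/32.$$
The first relation requires $a\le0$ or $a\ge1$, and the second excludes $a\ge1$. Hence $|a|\le\eta/16$ and $c^2\le\eta/16$. At the limit point,
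$$\operatorname{Var}(\theta_1)=1+\frac{2a^2}{\eta}+\frac{2c^2}{2+\eta}\le1+\frac{\eta}{128}+\frac{\eta}{16}.$$
For small $\delta$, every KLD minimizer thus has $\Sigma^{\rm KL}_{11}<2$. By (S2), $\Sigma^{\rm S}_{11}/\Sigma^{\rm KL}_{11}>1/(16\eta)$, and $\eta$ was arbitrary. ∎

### S1.3 The SD on a path with an isolated vertex

Let the only edges on $\{1,2,3,4\}$ be $12$ and $23$. For $0<\delta<1$, define
$$z=\big(\theta_1-\theta_3,\ \delta(\theta_1+\theta_3),\ \theta_2,\ \theta_4\big)^\top,\qquad
\theta^\top\Lambda\theta=\|z\|^2+z_4(z_2+z_3).$$
In the coordinates $z$, the precision is a positive definite matrix $\Lambda_z$ that does not depend on $\delta$.

The KLD separates over the two components. On $\{1,2,3\}$ its target has the precision form $z_1^2+z_2^2+z_3^2$, under which $\theta_1$ and $\theta_2$ are independent. By (S1), $\Sigma^{\rm KL}_{11}=1/(1+\delta^2)$.

For the SD, let $h=(1-\delta^2)/\delta^2$ and consider
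$$\theta^\top\Omega\theta=\theta^\top\Lambda\theta+h\{z_2+z_3-z_4/(2h)\}^2.$$
The added square cancels the term $\theta_1\theta_3$ and all cross terms involving $\theta_4$, so $\Omega\in\mathcal S_G$. Since the addition has rank one, $\Lambda\Omega^{-1}$ has eigenvalues $1,1,1,b$ with $0<b<1$. Hence $\inf S<1$. Sublevel sets of $S$ below one are compact subsets of the positive definite cone, so a minimizer exists.

Let $\Gamma_\delta$ be the covariance of $z$ under any minimizer. These matrices are bounded, since $S(\Gamma_\delta;\Lambda_z)<1$. Suppose that a limit point $\Gamma$, as $\delta\to0$, has $\Gamma_{22}=0$. Then $\Lambda_z^{1/2}\Gamma\Lambda_z^{1/2}$ has a zero eigenvalue, and $S(\Gamma;\Lambda_z)\le1$ forces its other eigenvalues to equal one. It is thus the orthogonal projection with kernel spanned by $\Lambda_z^{-1/2}e_2$.

This makes $\Gamma$ the conditional covariance of the target given $z_2$, so $\Gamma_{34}=-2/3$. But $z_3$ and $z_4$ are independent under every member of $\mathcal C_G$, a contradiction. Hence $\operatorname{Var}_q(z_2)$ stays bounded away from zero. Since $\theta_1=(z_1+z_2/\delta)/2$, we conclude that $\Sigma^{\rm S}_{11}\to\infty$. ∎

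## S2. Proof of Theorem 4

Let $K_1,\dots,K_k$ be the maximal cliques. We use two standard properties of decomposable graphs.

(a) Every positive semidefinite matrix in $\mathcal S_G$ is a sum $\sum_jA_j$, where $A_j\succeq0$ is supported on $K_j\times K_j$ (Agler et al., 1988).

(b) The maximal cliques can be listed, starting from any one of them, so that each contains a vertex lying in none of its predecessors (Lauritzen, 1996, Chapter 2).

*Upper bounds.* Suppose $\Sigma\in\mathcal C_G$, $W\succeq0$ and $W\equiv\Sigma$. Decompose $\Omega=\sum_jA_j$ as in (a). Since $W$ and $\Sigma$ agree on $K_j\times K_j$, and $A_j\preceq\Omega$,
$$\lambda_{\max}(W^{1/2}A_jW^{1/2})=\lambda_{\max}(A_j^{1/2}WA_j^{1/2})=\lambda_{\max}(A_j^{1/2}\Sigma A_j^{1/2})\le1.$$
Summing over $j$ gives $W\preceq k\Sigma$. By (4), this applies with $\Sigma^{-1/2}W\Sigma^{-1/2}$ equal to $B$ for $\Sigma^{\rm KL}$, to $B^2$ for $\Sigma^{\rm B}$, and to $(2B-I)^2$ for $\Sigma^{\rm S}$. As $\rho(\Sigma)=\lambda_{\max}(B)$, the three bounds follow.

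*Sharpness for the KLD.* Let $F$ be the $d\times k$ matrix whose columns are the indicator vectors of the cliques. In a nontrivial linear combination of the columns, consider the last clique in the list (b) that has a nonzero coefficient. The combination is nonzero at the new vertex of that clique. It follows that the columns are independent. It also follows that a vector in the range of $F$ supported on $K_j$ is a multiple of column $j$. Together with (a), this gives
$$D\succeq0\ \text{ and }\ FDF^\top\in\mathcal S_G\quad\Longrightarrow\quad D\text{ is diagonal}, \tag{S4}$$
because every summand in (a) has its range inside that of $F$.

Let $Y\succ0$ be a $k\times k$ correlation matrix, and take $\Lambda_t=I+tFYF^\top$. Let the columns of $N$ be an orthonormal basis of $\ker F^\top$, and put
$$T_t=\big(t^{-1/2}F(F^\top F)^{-1},\ N\big),\qquad T_t^{-1}=\big(t^{1/2}F,\ N\big)^\top.$$
As $t\to\infty$, we have $T_t^\top\Lambda_tT_t\to Y\oplus I$. The admissible precision $I+tFF^\top$ tends to $I$ under the same transformation. The minimum KLD therefore has upper limit at most $\mathrm{KL}(I;Y)$.

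Let $\Omega_t$ be the precision of any minimizer. Sublevel sets of the KLD are compact, so every sequence $t\to\infty$ has a subsequence along which $T_t^\top\Omega_tT_t\to\Omega_*\succ0$. Let $D$ be the leading $k\times k$ block of $\Omega_*$. Then $\Omega_t/t\to FDF^\top$, and $D$ is diagonal by (S4). Lemma 2 gives
$$\mathrm{KL}(D^{-1};Y)\le\mathrm{KL}(\Omega_*^{-1};Y\oplus I)\le\mathrm{KL}(I;Y).$$
The unique mean-field minimizer for the precision $Y$ is $I$, so $D=I$. Restricting the Rayleigh quotient to the first $k$ coordinates yields
$$\liminf_{t\to\infty}\rho(\Omega_t^{-1})\ge\lambda_{\max}(Y).$$
The right side tends to $k$ as $Y\to\mathbf 1\mathbf 1^\top$.

*The other two equations.* Take one of these KLD solutions $\Sigma$, with $B=\Sigma^{1/2}\Lambda\Sigma^{1/2}$. Keep $\Sigma$ and change the target so that $B$ becomes $B^{1/2}$ or $(I+B^{1/2})/2$. Then $\Sigma$ solves (4) for the batch approximated SD or for the SD, respectively. The resulting values of $\rho$ approach $\sqrt k$ and $(1+\sqrt k)/2$. ∎
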